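\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,fullpage,times,float}
\floatstyle{ruled}
\newfloat{algorithm}{h}{loa}
\floatname{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{note}{Note}
\newcommand{\qed}{\mbox{\ \ \ }\rule{6pt}{7pt}}
\newenvironment{proof}{\par\noindent{\bf Proof:}}{\qed\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\G}{\mathcal G}
\newcommand{\eps}{\epsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Fit}{\mathsf{Fit}}
\newcommand{\Insert}{\mathsf{Insert}}

\title{Optimal Sample Complexity for Life-Long Learning of Halfspaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that meets many related tasks, one after another, should need less data as it goes. We determine how much data it needs in the model of Balcan, Blum and Vempala, where $m$ halfspaces in $\R^n$ arrive online, their normals lie in or near an unknown $k$-dimensional subspace, and the marginals are isotropic log-concave. We give a polynomial-time algorithm that, with probability $1-\delta$, learns every task to error $\eps$ from
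\[
O\!\left(\frac{n\min\{m,\,k\log(1/\eps)\}+mk+m\log(m/\delta)}{\eps}\right)
\]
examples in total, and carries at most $2k-1$ vectors from one task to the next. The best earlier bound, due to Cao, Liu and Vempala, was $\tilde O(nk^{1.5}/\eps+mk/\eps)$. We also prove that our bound is optimal up to a constant factor for $k\ge2$, small $\eps$ and $\delta$, and $m/\delta\le e^n$, even among learners with unlimited time and memory. In particular, the factor $\log(1/\eps)$, which is absent for a single task, is necessary for a sequence of tasks.
\end{abstract}

\section{Introduction}

The promise of life-long learning is that the effort spent on early tasks produces a representation that makes later tasks cheap. The difficulty is that this representation is built from hypotheses that are only approximately right, and a later task may depend on a direction that the earlier ones barely revealed. It is therefore natural to ask how much more accurately the learner must solve today's task for the sake of tomorrow's, and what the whole sequence costs. In this paper we answer both questions for halfspaces that share a linear representation.

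Specifically, we work in the model of Balcan, Blum and Vempala \cite{BBV}. There are $m$ classification problems over $\R^n$, presented one at a time. Each has an isotropic log-concave marginal and is labeled by a halfspace through the origin, and the normals lie in or near a subspace of dimension $k$. All problems must be learned to error $\eps$. The algorithm of \cite{BBV} tries each problem on its current linear features, called metafeatures. When they do not suffice, it learns the problem from scratch to error about $\eps^2/k$ and makes the result a new metafeature. This takes $\tilde O(nk^2/\eps^2+mk/\eps)$ examples. Cao, Liu and Vempala \cite{CLV} showed that error about $\eps/\sqrt k$ is enough, which gives $\tilde O(nk^{1.5}/\eps+mk/\eps)$.

We begin in Section~\ref{se:upper} by showing that a constant multiple of $\eps$ is enough. Our algorithm holds at most $2k-1$ earlier hypotheses and exchanges them so as to increase a regularized volume. It learns from scratch only $O(k\log(1/\eps))$ times. Each attempt at a problem is one linear program, which both finds a hypothesis and certifies its accuracy. With confidence $1-\delta$, the total number of examples is at most a constant times
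\begin{equation}\label{eq:main}
\frac{n\min\{m,\,k\log(1/\eps)\}+mk+m\log(m/\delta)}{\eps}
\end{equation}
(Theorem~\ref{thm:upper}). The same tools apply to the two-level structure studied in \cite{BBV}, where they reduce the term involving $n$ from $\tilde O(nk^2/\eps^4)$ to $O(nk\log(1/\eps)/\eps)$.

In Section~\ref{se:lower} we show that all three terms of \eqref{eq:main} are necessary, already for Gaussian marginals (Theorem~\ref{thm:lower}). The first two are necessary for targets lying exactly in a subspace. For the third we use targets near a subspace and assume $m/\delta\le e^n$. We also explain the factor $1/\eps^2$ in \cite{BBV}. The hypotheses produced there span at most $k$ dimensions altogether, while ours may span $O(k\log(1/\eps))$. We prove that the stricter requirement forces $\Omega(n/\eps^2)$ examples, even for three tasks with $k=2$.

\subsection{Related Work}

The closest work is \cite{CLV}. Written with its logarithms, the bound there is
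\[
O\Big(\frac{nk^{1.5}}{\eps}\log\frac{\log k}{\eps}\log\frac k\eps+\frac{mk}{\eps}\log\frac1\eps\Big).
\]
We take two ideas from that paper: to allow more than $k$ problems to be learned from scratch and bound their number by geometric growth, and to keep about $2k$ features, which is done there by semidefinite programming. Their distributional assumption is weaker than log-concavity, and our sample bound holds under it as well (Note~\ref{note:angle}).

Theorem~2 of \cite{CLV} also states a lower bound of $\Omega(nk^{1.5}/\eps+mk/\eps)$, with $m=2^{\Theta(k)}$, for algorithms that use a single-task learner as a black box. Our analysis permits any such black box for learning from scratch, even one with adversarial errors. For fixed $\eps,\delta$, large $k$ and $n\ge m$, our upper bound is smaller than that lower bound. So the latter cannot apply to all algorithms that test their current features and call the black box on failure.

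Wang, Zhang and Vinayak \cite{WZV} treat general function classes and noisy labels, using multi-task empirical risk minimization on stored data. Their general bound scales as $1/\eps^2$. Duong, Wang and Zhang \cite{DWZ} reduce a bandit version of the problem to online principal component analysis. For a single halfspace the optimal rate is $\Theta((n+\log(1/\delta))/\eps)$ \cite{Long,BL}.

Our tools have several precedents. Exchanging columns to increase a determinant, and deleting columns greedily, are classical in numerical linear algebra \cite{GE,dHM}. Regularized determinants and ridge leverage scores are used for online row sampling in \cite{CMP}. Esfandiari et al.\ \cite{EKMWZ} use these scores to build streaming coresets for the largest distance to a subspace, with distortion about $\sqrt k$. We need only one good subspace of dimension less than $2k$, and lose only a constant. Our linear program combines the normalization of Plan and Vershynin \cite{PV} with the perceptron loss, which was analyzed for quantized measurements by Jung et al.\ \cite{JMPS}. Its analysis looks at a thin band around the target, as in \cite{BL,ABL}, and uses only bounds on planar marginals, as in \cite{DKTZ}.

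\section{Preliminaries}

Let $n\ge2$, $1\le k\le n$ and $\eps,\delta\in(0,1/2]$. Problem $i$ consists of a distribution $D_i$ on $\R^n$ and a unit vector $a_i$, its target. An example is a pair $(x,y)$ with $x\sim D_i$ and $y=\sign(a_i\cdot x)$. The error of a hypothesis is the probability that it mislabels an example. The learner knows $n,m,k,\eps,\delta$. It draws independent examples for problem $i$ until it chooses to stop, outputs a hypothesis, and only then receives problem $i+1$.

A learner \emph{succeeds with $S$ examples} on a family of sequences if it never draws more than $S$ examples in total and if, on each sequence in the family, all $m$ hypotheses have error at most $\eps$ with probability at least $1-\delta$. It is enough to respect the budget on this event, since the learner can be cut off.

We write $\theta(u,v)$ for the angle between two vectors, $P_U$ for orthogonal projection onto $U$, $\dist$ for Euclidean distance, and $t_+=\max\{t,0\}$. The targets are \emph{$\gamma$-close to rank $k$} if some subspace $V$ of dimension at most $k$ has $\dist(a_i,V)\le\gamma$ for all $i$. This follows from the assumption of \cite{BBV} that the $\gamma$-effective dimension is at most $k$, meaning that no subsequence of $k+1$ targets has each member at angle more than $\gamma$ from the span of its predecessors. Indeed, one can build such a subsequence greedily and take $V$ to be its span.

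\section{Life-long Learning of Halfspaces at the Optimal Rate}\label{se:upper}

The algorithm keeps a short list of hypotheses that were learned from scratch. It tries each new problem in their span. If this fails, it learns the problem in $\R^n$, more accurately by a constant factor, and adds the result to the list. If the list has become too long, it discards one vector. We need two lemmas, one to count the failures and one to carry out each attempt. We start by recalling what we need about log-concave distributions.

\begin{lemma}[\cite{LV,KLT,BBV}]\label{lem:lc}
There are absolute constants $b\in(0,1]$ and $C_0\ge1$ such that the following holds when $x$ is isotropic log-concave in $\R^n$. For orthonormal $u,v$, the density $f$ of $(u\cdot x,v\cdot x)$ satisfies
\[
f\ge b\ \text{ on }[-b,b]^2,\qquad f(z_1,z_2)\le b^{-1}e^{-b|z_1|-b|z_2|}\ \text{ on }\R^2 .
\]
For all unit $u,v$ we have $\P[\sign(u\cdot x)\ne\sign(v\cdot x)]\le C_0\,\theta(u,v)$.
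\end{lemma}
In particular, for unit $u$ the density of $u\cdot x$ at $t$ is at most $2b^{-2}e^{-b|t|}$.

We now describe the list. Fix $\eta>0$. For a list $F$ of unit vectors, forming the columns of a matrix $W$, put
\[
\Phi(F)=\det(I+\eta^{-2}W^TW)=\det(I+\eta^{-2}WW^T),\qquad\Phi(\emptyset)=1 .
\]
The operation $\Insert(F,w)$ appends $w$ to $F$. If $F$ then has $2k$ vectors, it deletes one whose removal leaves $\Phi$ largest.

The next lemma makes no claim that the span of the list is close to the true subspace. The errors in the stored vectors may well add up along some direction. The point is that a target which exposes such a direction increases $\Phi$, and that $\Phi$ can be large only on account of $k$ eigenvalues.

\begin{lemma}\label{lem:exchange}
Let $V$ be a subspace of dimension at most $k$. Starting from the empty list, suppose we apply $\Insert$ to $T$ unit vectors. Suppose each is within distance $\eta$ of $V$, and at distance at least $4\eta$ from the span of the list at the time it arrives. Then
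\[
T\le T_k:=k\ln(1+2/\eta^2)+2k .
\]
\end{lemma}
\begin{proof}
Consider any list of at most $2k$ of these vectors. Let $\mu_1\ge\dots\ge\mu_{2k}\ge0$ be the eigenvalues of $\eta^{-2}W^TW$, padded with zeros. The columns have unit length and $P_VW$ has rank at most $k$. So, using the Eckart--Young theorem for the second inequality,
\begin{equation}\label{eq:eig}
\sum_j\mu_j\le\frac{2k}{\eta^2},\qquad \sum_{j>k}\mu_j\le\frac{\|W-P_VW\|_{\mathrm F}^2}{\eta^2}\le2k .
\end{equation}
Apply concavity of the logarithm to the first $k$ eigenvalues and $\ln(1+\mu)\le\mu$ to the others. This gives $\ln\Phi\le T_k$ at all times.

Appending $w$ multiplies $\Phi$ by $1+\eta^{-2}w^TM^{-1}w$, where $M=I+\eta^{-2}WW^T$. The positive definite matrix $M$ preserves $\spn(F)$ and is the identity on its orthogonal complement. Hence this factor is at least $1+\eta^{-2}\dist(w,\spn(F))^2\ge17$.

Now suppose the list has $2k$ vectors, and let $G=I+\eta^{-2}W^TW$. By Cramer's rule, deleting vector $j$ multiplies $\Phi$ by $(G^{-1})_{jj}$. By \eqref{eq:eig} and convexity,
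\[
\mathrm{tr}(G^{-1})\ge\sum_{j=k+1}^{2k}\frac1{1+\mu_j}\ge\frac k3 ,
\]
so some diagonal entry is at least $1/6$. Each $\Insert$ therefore multiplies $\Phi$ by at least $17/6>e$, and $T\le T_k$ follows.
\end{proof}

We turn to learning inside a subspace $U$ that may or may not be close to the target. Minimizing the number of mistakes over $U$ is hard in general. However, if $U$ is close to the target, the mistakes of its best vector have small margin, and a convex loss can detect this. Define the absolute constants
\[
c_1=\frac{b^2}{64},\quad c_2=\frac{b^8}{2^{13}},\quad B=\frac4b\ln\frac{8e}{b^3},\quad c_3=\frac{c_1c_2}{2B},\quad c_4=b^2\sqrt{\frac{c_3}{128}} .
\]
Let $d=\dim U$, $\alpha\in(0,1]$, and let $C$ be a large absolute constant. The procedure $\Fit(U,\alpha,\delta)$ draws $N=\lceil C(d+\ln(1/\delta))/\alpha\rceil$ examples, sets
\[
\hat\mu=\frac1N\sum_jy_jx_j,\qquad \hat L(w)=\frac1N\sum_j(-y_j\,w\cdot x_j)_+ ,
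\]
and looks for a vector $w$ with
\begin{equation}\label{eq:lp}
w\in U,\qquad\hat\mu\cdot w\ge c_1,\qquad\hat L(w)\le c_3\alpha^2 .
\end{equation}
With one slack variable per example this is a linear program. If it has a solution $w$, the procedure returns $w/\|w\|$. Otherwise it \emph{fails}.

\begin{lemma}\label{lem:fit}
Suppose the marginal is isotropic log-concave and the target is $a$. With probability at least $1-\delta$, both of the following hold for $\Fit(U,\alpha,\delta)$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] If it returns $h$, then $\theta(h,a)\le\alpha$.
\item[(ii)] If $\dist(a,U)\le c_4\alpha$, then it does not fail.
\end{enumerate}
\end{lemma}
\begin{proof}
The case $d=0$ is trivial. We use five events, each of which has probability at least $1-\delta/5$ when $C$ is large enough.

\emph{Step 1: every unit $w\in U$ with $\theta(w,a)>\alpha$ has $\hat L(w)\ge c_2\alpha^2$.}
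Choose a subspace $U'\subseteq a^\perp$ with $1\le\dim U'\le d$ that contains the projection of $U$ onto $a^\perp$. For unit $v\in U'$ let
\[
\Sigma=\{x:\alpha b/16\le a\cdot x\le\alpha b/8\},\qquad R_v=\{x\in\Sigma:v\cdot x\le-b/2\}.
\]
By Lemma~\ref{lem:lc}, $\alpha b^3/32\le\P[R_v]\le\P[\Sigma]\le\alpha/(8b)$, so $\P[R_v\mid\Sigma]\ge b^4/4$. By a Chernoff bound, at least $N\alpha b^3/64$ points fall in $\Sigma$; this is the first event. Given their indices, these points are independent draws from the marginal conditioned on $\Sigma$. The sets $R_v$ have VC dimension at most $d+1$, so $O((d+\ln(1/\delta))/b^8)$ such points estimate all their probabilities to within $b^4/8$ (see \cite{AB}); this is the second event. On these two events, every $R_v$ contains at least $N\alpha b^7/512$ points.

Write $w=a\cos\theta+v\sin\theta$ with $\theta\in(\alpha,\pi]$ and unit $v\in U'$. Each $x\in R_v$ has label $+1$. If $\theta\le\pi/2$, then $w\cdot x\le\alpha b/8-(b/2)\sin\alpha\le-\alpha b/8$. If $\theta>\pi/2$, then $w\cdot x\le-(|\cos\theta|+\sin\theta)\alpha b/16\le-\alpha b/16$. So each point of $R_v$ has loss at least $\alpha b/16$, and the claim follows.

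\emph{Step 2: $\|P_U\hat\mu\|\le B$.}
For unit $u$ we have $\E e^{b|u\cdot x|/2}\le8/b^3$, and therefore
\[
\P[u\cdot\hat\mu>B/2]\le\big(8b^{-3}e^{-bB/4}\big)^N=e^{-N}.
\]
The third event is that $u\cdot\hat\mu\le B/2$ for all $u$ in a $1/2$-net, of size at most $5^d$, of the unit sphere of $U$. It implies the claim.

By Step 2, a solution of \eqref{eq:lp} has $\|w\|\ge c_1/B$. If $\theta(w,a)>\alpha$, then Step 1 and the homogeneity of $\hat L$ give $\hat L(w)\ge c_1c_2\alpha^2/B=2c_3\alpha^2$, a contradiction. This proves (i).

\emph{Step 3: feasibility.}
Let $\zeta=c_4\alpha\le1/2$ and suppose $\dist(a,U)\le\zeta$. The unit vector $u=P_Ua/\|P_Ua\|$ can be written as $a\cos\phi+v\sin\phi$, with $v\perp a$ a unit vector, $0\le\sin\phi\le\zeta$ and $\cos\phi\ge1/2$. Put $z_1=a\cdot x$ and $z_2=v\cdot x$. Then $y\,u\cdot x\ge|z_1|/2-\zeta|z_2|$. So the loss $\ell=(-y\,u\cdot x)_+$ is at most $\zeta|z_2|$, and it is zero unless $|z_1|\le2\zeta|z_2|$. By Lemma~\ref{lem:lc},
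\[
\E e^{b\ell/(2\zeta)}\le1+\int_{\R}4\zeta|t|\,b^{-1}e^{-b|t|/2}\,dt=1+\frac{32\zeta}{b^3}.
\]
Since $c_3\alpha^2=128\zeta^2/b^4$, Markov's inequality gives $\P[\hat L(u)>c_3\alpha^2]\le e^{-32N\zeta/b^3}$. The fourth event is that $\hat L(u)\le c_3\alpha^2$.

Finally, $\P[|u\cdot x|\le b^2/8]\le1/2$. The fifth event, which fails with probability at most $e^{-N/8}$, is that at least a quarter of the points have $|u\cdot x|>b^2/8$. Then
\[
\hat\mu\cdot u=\frac1N\sum_j|u\cdot x_j|-2\hat L(u)\ge2c_1-2c_3\ge c_1 .
\]
So $u$ solves \eqref{eq:lp}, which proves (ii).
\end{proof}

\begin{algorithm}
{\bf Input}: $n,m,k,\eps,\delta$, and examples for each problem in turn.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item Set $\alpha=\eps/C_0$, $\eta=c_4\alpha/5$ and $F=\emptyset$.
\item For $i=1,\dots,m$, run $\Fit(\spn(F),\alpha,\delta/(2m))$ on problem $i$.
\begin{itemize}
\item[(a)] If it returns a vector, call it $h_i$.
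\item[(b)] If it fails, let $h_i=\Fit(\R^n,\eta/2,\delta/(2m))$ and apply $\Insert(F,h_i)$. (Abort if this call also fails.)
\end{itemize}
\end{enumerate}
{\bf Output}: the predictor $x\mapsto\sign(h_i\cdot x)$, at the end of each round $i$.
\caption{Life-long learning of halfspaces by exchanging metafeatures\label{alg}}
\end{algorithm}

Algorithm~\ref{alg} combines the two procedures. Let $c_0=c_4/(10C_0)$, so that $c_0\eps=\eta/2$.

\begin{theorem}\label{thm:upper}
Assume that every $D_i$ is isotropic log-concave and that the targets are $c_0\eps$-close to rank $k$. With probability at least $1-\delta$, Algorithm~\ref{alg} has $\theta(h_i,a_i)\le\eps/C_0$, and hence error at most $\eps$, on every problem, executes step (b) only $O(k\log(1/\eps))$ times, and uses
\[
O\!\left(\frac{n\min\{m,\,k\log(1/\eps)\}+mk+m\log(m/\delta)}{\eps}\right)
\]
examples. It runs in polynomial time, and between problems it stores at most $2k-1$ earlier hypotheses and no examples. Each problem may be chosen adaptively, after the previous ones have been solved.
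\end{theorem}
\begin{proof}
There are at most $2m$ calls to $\Fit$, each on fresh examples. Conditioning on the past before each call, we see that all of them satisfy (i) and (ii) of Lemma~\ref{lem:fit} with probability at least $1-\delta$. Assume this. By (ii) the algorithm never aborts, and by (i) we have $\theta(h_i,a_i)\le\alpha$ for all $i$.

Let $V$ be a subspace of dimension at most $k$ that is within $c_0\eps=\eta/2$ of all targets. Suppose problem $i$ reaches step (b). By (ii), $\dist(a_i,\spn(F))>c_4\alpha=5\eta$. By (i), $\|h_i-a_i\|\le\eta/2$. Hence
\[
\dist(h_i,\spn(F))\ge4\eta\qquad\text{and}\qquad\dist(h_i,V)\le\eta .
\]
By Lemma~\ref{lem:exchange}, step (b) is executed at most $\min\{m,T_k\}$ times, and $T_k=O(k\log(1/\eps))$. Each execution uses $O((n+\log(m/\delta))/\eps)$ examples. Each of the other $m$ calls uses $O((k+\log(m/\delta))/\eps)$. Adding these gives the bound. The work for one problem is at most two linear programs and $2k$ determinants.
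\end{proof}

Thus no problem is ever learned more accurately than required, apart from a constant factor. Every $h_i$ lies in the span of the vectors produced in step (b), so the hypotheses together have rank $O(k\log(1/\eps))$.

\begin{note}\label{note:angle}\rm
The sample bound also holds, without the claim on running time, under the weaker assumption of \cite{CLV}: any two halfspaces at angle $\theta$ disagree with probability between $c\theta$ and $C_0\theta$, for constants $c,C_0>0$. Only $\Fit$ and the value of $c_4$ need to change, and we use a standard local entropy argument (see, e.g., \cite{Zh}). Let $\zeta=c\alpha/(16C_0)$ and take a maximal set of unit vectors of $U$ at pairwise angles at least $\zeta$. Return any member with empirical error at most $c\alpha/2$, and fail if there is none. If $\dist(a,U)\le\zeta/2$, some member is within angle $2\zeta$ of $a$ and has error at most $c\alpha/8$, so it passes with probability $1-e^{-\Omega(N\alpha)}$. For $j\ge0$, a volume comparison shows that $O(2^j)^d$ members have angle in $(2^j\alpha,2^{j+1}\alpha]$ with $a$. Each passes with probability at most $e^{-Nc2^j\alpha/8}$. Summing over $j$ gives Lemma~\ref{lem:fit} with $N=O((d+\log(1/\delta))/\alpha)$.
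\end{note}

\subsection{Halfspaces with two levels of common structure}

Suppose now that the targets lie in a $k$-dimensional subspace, and that each also lies in one of $r$ unknown subspaces of dimension $\tau$. For this setting, \cite{BBV} obtain $\tilde O(nk^2\tau^2/\eps^4+kr\tau^2/\eps^2+m\tau\log(r)/\eps)$ examples, because the required accuracy is squared at each level. With Lemma~\ref{lem:exchange}, each level costs only a constant factor in accuracy.

\begin{theorem}\label{thm:two}
In this setting, with isotropic log-concave marginals, there is a learner that succeeds with
\[
O\!\left(\frac{(n+r\tau)k\log(1/\eps)+m\tau\log R+m\log(m/\delta)}{\eps}\right)
\]
examples, where $R=rT_\tau=O(r\tau\log(1/\eps))$. It stores no examples between problems, and runs in polynomial time for constant $\tau$.
\end{theorem}
The algorithm and proof are in Appendix~\ref{app:two}.

\section{Lower Bounds for Life-long Learning}\label{se:lower}

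We now show that \eqref{eq:main} cannot be improved. Throughout this section every marginal is the standard Gaussian, so halfspaces at angle $\theta$ disagree with probability $\theta/\pi$. The learner may be randomized, may keep all its data, and may output arbitrary functions. It has a budget of $S$ examples, of which it spends $N_i$ on problem $i$. We set $K=10^5$, assume $\eps\le1/K$ and $\delta\le1/8$, and write targets without normalizing them.

The reason for the factor $\log(1/\eps)$ is as follows. Fix a unit vector $e_0$, hide a vector $v\perp e_0$, and present $e_0+\lambda v$ for $\lambda=K\eps,2K\eps,4K\eps,\dots$ Each problem asks for one more bit of every coordinate of $v$, and this bit costs $\Omega(n/\eps)$ examples. The learner could buy the bit during an earlier problem, but its price doubles with each step back.

For a $d$-dimensional subspace $E\subseteq e_0^\perp$, let $\G_E$ be the centered Gaussian on $E$ with covariance $I/d$. For $g\sim\G_E$, $z\in E$ and $\rho>0$ we have
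\begin{equation}\label{eq:gauss}
\P[\|g-z\|\le\rho]\le(\sqrt e\,\rho)^d,\qquad\P[\|g\|>2]\le1/4,\qquad\P[\|g\|>3]\le e^{-2d}.
\end{equation}
The first bound holds because the density is at most $(d/2\pi)^{d/2}$ and the unit ball has volume at most $(2\pi e/d)^{d/2}$. The others are Markov's inequality and Gaussian concentration.

\subsection{The cost of locating a hidden vector}

The next lemma is a Fano-type argument that allows the learner to divide its budget adaptively. We use the following consequence of the Brascamp--Lieb inequality \cite{BrL}: conditioning $\G_E$ on a convex set of positive measure gives a distribution with covariance at most $I/d$.

\begin{lemma}\label{lem:info}
Let $v\sim\G_E$. Suppose each problem $i$ in a fixed set $J$ has target $e_0+\lambda_iv$ with a fixed $\lambda_i\in(0,1]$, and the other targets are jointly independent of $v$. Fix $t$ and $\sigma\in(0,1]$. Let $A\subseteq E$ be a set determined by the learner's coins and its examples for problems $1,\dots,t$. Suppose that $\P[v\in A]\ge1/2$, and that every possible value of $A$ satisfies
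\[
\G_E(\{g:z+\sigma g\in A\})\le e^{-4d}\quad\text{for all }z\in E .
\]
Then $\sum_{i\in J,\,i\le t}\lambda_i\,\E N_i\ge d/(7\sigma)$.
\end{lemma}
\begin{proof}
Write $v=v^0+\sigma g$, where $g\sim\G_E$ and $v^0$ is an independent centered Gaussian with covariance $(1-\sigma^2)I/d$. Let $\omega$ consist of $v^0$, the targets outside $J$, and the learner's coins, so that $\omega$ is independent of $g$. Let $Z=(Z_1,\dots,Z_S)$ list the examples drawn for problems $1,\dots,t$, padded with blanks. We bound the mutual information $I(g;Z\mid\omega)=I(g;Z,\omega)$, in nats, from both sides.

The event $v^0+\sigma g\in A$ has probability at least $1/2$. If $g$ is replaced by a copy independent of $(Z,\omega)$, it has probability at most $e^{-4d}$. By the data processing inequality,
\[
I(g;Z\mid\omega)\ge\tfrac12\cdot4d-\ln2\ge d .
\]

For the upper bound, fix $\omega$ and $Z_1,\dots,Z_{j-1}$. They determine whether $Z_j$ is blank and, if not, the problem $i$ it belongs to. If it is blank or $i\notin J$, it carries no information about $g$. Otherwise $Z_j=(x,y)$ with $x$ independent of $g$, so the information is at most the conditional entropy of $y$ given $x$.

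The current conditional law of $g$ is $\G_E$ restricted to the vectors consistent with the labels so far, which form a convex set. Its covariance is therefore at most $I/d$. Let $\bar g$ be its mean, and put
\[
\xi=\big(e_0+\lambda_i(v^0+\sigma\bar g)\big)\cdot x,\qquad s=\lambda_i\sigma\|P_Ex\|/\sqrt d .
\]
By Chebyshev's inequality, given $x$, the label differs from $\sign(\xi)$ with probability $p\le\min\{1,s^2/\xi^2\}$. Its entropy is at most $p\ln(e/p)\le2p^{2/3}$. Given $P_Ex$, the variable $\xi$ is Gaussian with variance $1$. Averaging over $\xi$, the entropy is thus at most
\[
\frac{2}{\sqrt{2\pi}}\int_\R\min\{1,(s/|\xi|)^{4/3}\}\,d\xi=\frac{16s}{\sqrt{2\pi}}\le7s .
\]
Since $\E s\le\lambda_i\sigma$, the example contributes at most $7\lambda_i\sigma$, whatever the history. The chain rule now gives $I(g;Z\mid\omega)\le7\sigma\sum_{i\in J,\,i\le t}\lambda_i\E N_i$.
\end{proof}

\begin{corollary}\label{cor:info}
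Let the targets be as in Lemma~\ref{lem:info}, and let $t\in J$ have $\lambda_t\ge K\eps$. If the hypothesis for problem $t$ has error at most $\eps$ with probability at least $7/8$, then
\[
\sum_{i\in J,\,i\le t}\frac{\lambda_i}{\lambda_t}\,\E N_i\ge\frac d{7K\eps}.
\]
\end{corollary}
\begin{proof}
Let $A$ be the set of $v'\in E$ with $\|v'\|\le2$ such that this hypothesis has error at most $\eps$ against $e_0+\lambda_tv'$. By \eqref{eq:gauss}, $\P[v\in A]\ge1/2$. For $v',v''\in A$, the vectors $e_0+\lambda_tv'$ and $e_0+\lambda_tv''$ have norms at most $\sqrt5$ and angle at most $2\pi\eps$. So the parallelogram they span has area at most $10\pi\eps$. Its area is also at least $\lambda_t\|v'-v''\|$, since their difference lies in $E$ and both are at distance $1$ from $E$. Hence $A$ has diameter at most $10\pi\eps/\lambda_t$. Take $\sigma=K\eps/\lambda_t$. By \eqref{eq:gauss}, the measure in Lemma~\ref{lem:info} is at most $(10\pi\sqrt e/K)^d\le e^{-4d}$, and the lemma gives the result.
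\end{proof}

\subsection{The cost of being right on every problem}

For the last term of \eqref{eq:main} we show that a target at angle $\Theta(\eps)$ from $e_0$, after a much smaller random perturbation, imitates $e_0$ on $N$ examples with probability $e^{-O(N\eps)}$. We use three facts about $g\sim\G_E$ and $s>0$.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(G1)] The probability that $g$ lies in an intersection of slabs $\{w:|w\cdot x_j|\le t_j\}$ is at least the product of their probabilities \cite{Sidak}.
\item[(G2)] For a closed set $Q\subseteq E$, $\E\,\dist(sg,Q)^2\le(2s^2/d)\ln(1/\P[sg\in Q])$. This is Talagrand's transportation inequality \cite{Tal}, applied to the Gaussian conditioned on $Q$.
\item[(G3)] If $Q=-Q$ and $z\in E$, then $\P[sg\in z+Q]\ge e^{-d\|z\|^2/(2s^2)}\,\P[sg\in Q]$. This follows by averaging the density at $z+w$ and $z-w$.
\end{enumerate}

Let $E=e_0^\perp$, let $e_1\in E$ be a unit vector, and put $\beta=20\eps$ and $\nu=c_0\eps/3$. For a sequence $X=(x_1,\dots,x_N)$ of points, let $p(X)$ be the probability over $g\sim\G_E$ that $e_0+\beta e_1+\nu g$ labels all of $X$ as $e_0$ does.

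\begin{lemma}\label{lem:imitate}
There is an absolute constant $C_2$ such that $N$ independent standard Gaussian points satisfy $p(X)\ge e^{-C_2N\eps}$ with probability at least $7/8$.
\end{lemma}
\begin{proof}
Let $Q=\{w\in E:|w\cdot x_j|\le|e_0\cdot x_j|/3\text{ for all }j\}$, a symmetric convex set. Almost surely, $e_0+w$ labels $X$ as $e_0$ does for every $w\in2Q$.

Let $\psi(t)$ be minus the logarithm of the standard normal measure of $[-t,t]$. It has a logarithmic singularity at $0$ and a Gaussian tail, so $C_1=3\int_0^\infty\psi$ is finite. Put $\rho_j=\|P_Ex_j\|/\sqrt d$. Then $\E\rho_j\le1$, and $|e_0\cdot x_j|$ is independent of $\rho_j$ with density at most $1$. By (G1), for every $s>0$,
\begin{equation}\label{eq:sidak}
\E_X\ln\frac1{\P_g[sg\in Q]}\le\sum_j\E\,\psi\Big(\frac{|e_0\cdot x_j|}{3s\rho_j}\Big)\le C_1Ns .
\end{equation}

The law of $Q$ is invariant under orthogonal maps of $E$, so $\E_X\dist(w,Q)^2=\varphi(\|w\|)$ for some function $\varphi$. This function is nondecreasing, since $Q$ is convex and contains $0$. By \eqref{eq:gauss}, $\|4\beta g\|\ge\beta$ with probability at least $1/2$. So (G2) and \eqref{eq:sidak}, with $s=4\beta$, give
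\[
\varphi(\beta)\le2\,\E_{X,g}\dist(4\beta g,Q)^2\le256\,C_1N\beta^3/d .
\]
Let $\beta e_1+z$ be the point of $Q$ nearest to $\beta e_1$, so that $\E_X\|z\|^2=\varphi(\beta)$. If $\nu g\in z+Q$, then $\beta e_1+\nu g\in2Q$. By (G3) and \eqref{eq:sidak},
\[
\E_X\ln\frac1{p(X)}\le\frac{d\,\varphi(\beta)}{2\nu^2}+C_1N\nu\le C_1N\Big(\frac{128\beta^3}{\nu^2}+\nu\Big)=O(N\eps).
\]
The lemma follows by Markov's inequality.
\end{proof}

\subsection{Matching the upper bound}

\begin{theorem}\label{thm:lower}
Let $2\le k\le n$, $\eps\le10^{-5}$ and $\delta\le1/8$, and let all marginals be standard Gaussian.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] If a learner succeeds with $S$ examples on all sequences of targets of rank at most $k$, then
\[
S=\Omega\!\left(\frac{n\min\{m,\,k\log(1/\eps)\}+mk}{\eps}\right).
\]
\item[(b)] If it succeeds on all sequences that are $c_0\eps$-close to rank $k$, and $m/\delta\le e^n$, then in addition $S=\Omega(m\log(m/\delta)/\eps)$.
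\end{enumerate}
Hence, in this range of parameters, Theorem~\ref{thm:upper} is optimal up to an absolute constant factor.
\end{theorem}
\begin{proof}
(a) Let $E=e_0^\perp$ and $L=1+\lfloor\log_2(1/(K\eps))\rfloor=\Theta(\log(1/\eps))$. Draw $v_1,\dots,v_{k-1}$ independently from $\G_E$. Present $k-1$ blocks of $L$ problems, where block $j$ has the targets
\[
e_0+2^{s}K\eps\,v_j,\qquad s=0,1,\dots,L-1,
\]
in this order. Truncate the sequence to length $m$, or pad it with copies of $e_0$. Its rank is at most $k$. If problem $t$ belongs to a block $J$, Corollary~\ref{cor:info} gives
\[
\sum_{i\in J,\,i\le t}2^{i-t}\,\E N_i\ge\frac{n-1}{7K\eps}.
\]
Sum over all such $t$. Each $\E N_i$ receives total weight at most $2$, so
\[
2S\ge\min\{m,(k-1)L\}\cdot\frac{n-1}{7K\eps}.
\]
Next take $E\subseteq e_0^\perp$ of dimension $k-1$, and targets $e_0+v_i$ with $v_1,\dots,v_m$ drawn independently from $\G_E$. Again the rank is at most $k$. Corollary~\ref{cor:info} with $J=\{t\}$ gives $\E N_t\ge(k-1)/(7K\eps)$ for each $t$, so $S\ge m(k-1)/(7K\eps)$. The two bounds together prove (a).

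(b) Let $E=e_0^\perp$ and draw $g_1,\dots,g_m$ independently from $\G_E$. By an independent fair coin, make problem $i$ either \emph{plain}, with target $e_0$, or \emph{shifted}, with target $e_0+\beta e_1+\nu g_i$. Suppose $\|g_i\|\le3$. Then the normalized shifted target is within $c_0\eps$ of $\spn(e_0,e_1)$. Its angle with $e_0$ is at least $\arctan(19\eps)>2\pi\eps$, so no hypothesis has error at most $\eps$ against both.

Call problem $i$ \emph{bad} if $\|g_i\|>3$ or its hypothesis has error more than $\eps$. By \eqref{eq:gauss} and the learner's guarantee, the probability that some problem is bad is at most $me^{-2(n-1)}+\delta\le2\delta$.

Put $N=\lceil8S/m\rceil$. Generate the unlabeled points of each problem in advance, and let $X_i$ be the first $N$ points of problem $i$. Let $\mathcal E_i$ be the event that no earlier problem is bad and that the learner, if given $X_i$ labeled by $e_0$, would stop within $N$ examples with a hypothesis of error at most $\eps$ against $e_0$. The pair $(\mathcal E_i,X_i)$ is independent of $g_i$ and of the coin for problem $i$.

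At most $m/8$ problems have $N_i>N$. If no problem is bad, then $\mathcal E_i$ holds for each plain problem with $N_i\le N$. Therefore
\[
\frac12\sum_i\P[\mathcal E_i]=\sum_i\P[\mathcal E_i\text{ holds and }i\text{ is plain}]\ge\frac m2-\frac m8-2\delta m\ge\frac m8 .
\]
On the other hand, suppose that $\mathcal E_i$ holds, problem $i$ is shifted, and its target labels $X_i$ as $e_0$ does. Then the learner outputs a hypothesis that is accurate for $e_0$, so $i$ is the first bad problem. These events are disjoint for different $i$. By Lemma~\ref{lem:imitate},
\[
2\delta\ge\frac12\sum_i\E\big[\mathbf 1_{\mathcal E_i}\,p(X_i)\big]\ge\frac{e^{-C_2N\eps}}2\sum_i\Big(\P[\mathcal E_i]-\frac18\Big)\ge\frac m{16}\,e^{-C_2N\eps}.
\]
Thus $\ln(m/\delta)\le\ln32+C_2\eps(8S/m+1)$. By (a), $\eps S/m=\Omega(1)$, so the right side is $O(\eps S/m)$.
\end{proof}

\subsection{The cost of keeping the rank at $k$}

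Theorem~1 of \cite{BBV} has one conclusion that Theorem~\ref{thm:upper} does not, namely that all the hypotheses lie in one $k$-dimensional subspace. This conclusion has to be given up in any improvement of the dependence on $\eps$.

\begin{theorem}\label{thm:rank}
Let $n\ge5$, $k=2$, $m=3$, $\eps\le10^{-5}$ and $\delta\le1/8$, with standard Gaussian marginals. Suppose a learner succeeds with $S$ examples on all sequences of rank at most $2$, and outputs halfspaces through the origin whose normals $h_1,h_2,h_3$ span at most two dimensions. Then $S=\Omega(n/\eps^2)$.
\end{theorem}
\begin{proof}
Let $E=e_0^\perp$, so $d=n-1\ge4$, and let $v\sim\G_E$. Present $e_0$, $e_0+K\eps v$ and $e_0+v$. Let $H=\spn(h_1,h_2)$ and $A=\{v'\in E:\dist(v',P_EH)\le8\eps\}$. This set is determined before the third problem arrives.

By \eqref{eq:gauss}, with probability at least $1/2$ we have $1/4\le\|v\|\le2$ and each $h_i$ is within angle $\pi\eps$ of its target. In that case the angle between the first two targets is more than $2\pi\eps$ and less than $\pi/2$. So $h_1,h_2$ are linearly independent and $h_3\in H$. It follows that $\dist(e_0+v,H)\le\sqrt5\,\pi\eps$, and so $v\in A$.

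Take $\sigma=K\eps$. Projecting onto a $(d-2)$-dimensional subspace of $E$ orthogonal to $P_EH$ and using \eqref{eq:gauss}, we get, for every $z\in E$,
\[
\G_E(\{g:z+\sigma g\in A\})\le(8\sqrt{2e}/K)^{d-2}\le e^{-8(d-2)}\le e^{-4d}.
\]
Lemma~\ref{lem:info} with $J=\{2,3\}$ and $t=2$ gives $K\eps\,\E N_2\ge d/(7K\eps)$.
\end{proof}

\section{Discussion and Open Problems}

We have determined the sample complexity of life-long learning for halfspaces near a common subspace. It is attained by an efficient algorithm that remembers fewer than $2k$ of its own hypotheses. So in the worst case, stored data and unlimited computation save at most a constant factor.

Several questions remain. For targets lying exactly in a subspace, our bounds match when $\log(m/\delta)=O(k)$, and we do not know the right confidence term beyond that range. Theorems~\ref{thm:upper} and~\ref{thm:rank} concern the two ends of a trade-off between the number of examples and the total rank of the hypotheses, and the intermediate range is open. Finally, Lemma~\ref{lem:exchange} is purely geometric, but we use it through a two-sided relation between error and angle. The question of \cite{BBV} about distributions without such a relation is not resolved here.

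\appendix
\section{Proof for halfspaces with two levels of common structure}\label{app:two}

We prove Theorem~\ref{thm:two}. Let $\alpha$ and $\eta$ be as in Algorithm~\ref{alg}. The learner runs an inner copy of Algorithm~\ref{alg} with error parameter $C_0\eta/2=\Theta(\eps)$ and confidence parameter $\delta/2$. It also keeps a list $H$, initially empty, of all the hypotheses that the inner copy has produced.

On a new problem, the learner runs $\Fit(\spn(F),\alpha,\delta')$ for every sublist $F$ of $H$ with at most $2\tau-1$ vectors, where $\delta'=\delta/(2m(|H|+1)^{2\tau})$. These calls share one sample. If any of them returns a vector, the learner outputs it. Otherwise it passes the problem to the inner copy, outputs the resulting hypothesis, and appends it to $H$.

\medskip
\begin{proof}
There are at most $(|H|+1)^{2\tau}$ sublists. By a union bound, with probability at least $1-\delta$ all these calls satisfy Lemma~\ref{lem:fit} and the inner copy satisfies Theorem~\ref{thm:upper}. Assume this. Then every hypothesis has error at most $\eps$, and every vector of $H$ is within $\eta/2$ of its target.

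Assign each problem to one of the $r$ subspaces that contains its target, and fix one such subspace $V$. For the analysis only, feed the vectors of $H$ whose problems are assigned to $V$, in order, to $\Insert$, with $\tau$ in place of $k$. When one of these vectors arrives, the current list $F$ is among the sublists on which $\Fit$ has just failed. So its target is more than $5\eta$ from $\spn(F)$, and the vector itself is at least $4\eta$ from $\spn(F)$ and within $\eta$ of $V$. By Lemma~\ref{lem:exchange}, there are at most $T_\tau$ such vectors. Hence $|H|\le R$.

Each of the $m$ shared samples has size $O((\tau\log R+\log(m/\delta))/\eps)$. The inner copy receives at most $\min\{m,R\}$ problems. By the count in the proof of Theorem~\ref{thm:upper}, it uses
\[
O\!\left(\frac{nk\log(1/\eps)+Rk+m\log(m/\delta)}{\eps}\right)
\]
examples. Adding these gives the stated bound. Each problem requires at most $(R+1)^{2\tau}+2$ linear programs.
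\end{proof}

\end{document}
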